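# Asymptotic normality of kernel estimates for random fields with vanishing long-run variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fixed-design regression with errors forming a stationary random field, the limit law obtained by El Machkouri and Stoica is degenerate when the long-run variance is zero. We ask whether the estimator, divided by its true standard deviation, is then still asymptotically normal. We treat exponentially mixing fields with a moment of order $2+\delta$ and finitely dependent fields with finite variance. For both classes we find a necessary and sufficient condition for the asymptotic normality of arbitrary weighted sums, with no lower bound on the variance and no restriction on the zeros of the spectral density. The main tool is a truncation that preserves all the cancellations of the field. We deduce limit theorems for kernel estimates and a pixelwise test that does not involve the long-run variance.

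## 1 Introduction and notations

The purpose of this paper is to describe the fluctuations of a kernel estimator when the errors cancel so well that the usual central limit theorem gives the limit zero. Let $(\varepsilon_j)_{j\in\mathbb Z^d}$ be a centred stationary real random field with $0<E\varepsilon_0^2<\infty$. One observes
$$Y_j=g(j/n)+\varepsilon_j,\qquad j\in\Lambda_n=\{1,\dots,n\}^d,$$
and estimates the unknown function $g$ by
$$g_n(x)=\frac{\sum_{j\in\Lambda_n}Y_j\,K\big((x-j/n)/h_n\big)}{\sum_{j\in\Lambda_n}K\big((x-j/n)/h_n\big)}.$$
Throughout, $h_n\to0$ and $nh_n\to\infty$. The kernel $K$ is bounded, Riemann integrable, supported in $[-1,1]^d$ and of integral one.

El Machkouri and Stoica [7] proved that $(nh_n)^{d/2}(g_n(x)-Eg_n(x))$ converges in law under the projective condition of Dedecker [5]. For an ergodic field the limit is $\mathcal N(0,\eta\int K^2)$, where $\eta=\sum_jE(\varepsilon_0\varepsilon_j)$. Their hypotheses allow $\eta=0$. This happens when the noise in an image has been high-pass filtered, or when it only moves grey level between neighbouring pixels. The $p$-values proposed in [7] are then undefined. *Is the standardized estimator nevertheless asymptotically normal?*

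The standard theorems for weakly dependent fields give a nondegenerate limit only when the variance has the same order as for independent errors; see Bolthausen [4], Dedecker [5], El Machkouri, Volný and Wu [8], and Klicnarová, Volný and Wang [13]. The method of higher cumulants (Janson [11], Błaszczyszyn, Yogeshwaran and Yukich [3]) allows a variance growing like any positive power of the volume, but requires all moments. Here the variance of the numerator of $g_n(x)$ may even tend to zero.

Such small variances have been handled when the field has additional structure. Janson [12] showed that degenerate $m$-dependent sequences are coboundaries. Lahiri and Robinson [15] treated linear fields, and Flimmel and Lotz [9] treated decorated lattices. Nazarov and Sodin [18] studied the zeros of the Gaussian entire function. The closest general result that we know is due to Krishnapur and Yogeshwaran [14]. It concerns dilations of a fixed test function, for point processes whose higher truncated correlation functions satisfy an integral identity. We assume no representation of the field and no such identity. Our weights are arbitrary, and the third moment may be infinite.

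We work on $\mathbb R^{\mathbb Z^d}$ with its product $\sigma$-algebra $\mathcal F$ and its shifts $T^j$, so that $\varepsilon_j=\varepsilon_0\circ T^j$. Distances refer to the maximum norm $|\cdot|$, and $B(z,\varrho)=\{j\,;\,|j-z|\le\varrho\}$ is called a box. With $\mathcal F_\Gamma=\sigma(\varepsilon_j\,;\,j\in\Gamma)$, the strong mixing coefficients are
$$\alpha_{k,l}(n)=\sup|\mathbb P(A_1\cap A_2)-\mathbb P(A_1)\mathbb P(A_2)|,$$
where $A_1\in\mathcal F_{\Gamma_1}$, $A_2\in\mathcal F_{\Gamma_2}$, $\sharp\Gamma_1\le k$, $\sharp\Gamma_2\le l$ and $\operatorname{dist}(\Gamma_1,\Gamma_2)\ge n$.

For $a\in\ell^1(\mathbb Z^d)$ we put $S(a)=\sum_ja(j)\varepsilon_j$ and $\hat a(\theta)=\sum_ja(j)e^{\mathrm i\theta\cdot j}$. We write $S^\zeta(a)$ when $\varepsilon$ is replaced by another field $\zeta$. Let $c(j)=E(\varepsilon_0\varepsilon_j)$, and let $f=\hat c$ be the spectral density. Integrals over the torus $\mathbb T^d$ are taken with respect to its Haar probability measure, so that
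$$\|S(a)\|_2^2=\int|\hat a|^2f,\qquad \eta=f(0).$$
Finally, $H$ is the closed real linear span of the $\varepsilon_j$ in $L^2$. A sequence is *rapidly decreasing* if it decays faster than every power.

## 2 Main results

The obstruction to normality is the part of a sum that stays attached to a bounded region of the lattice.

**Definition.** *A local limit of a bounded sequence $(X_n)$ in $H$ is a weak limit in $L^2$ of a sequence $X_{n_l}\circ T^{j_l}$, where $n_l\to\infty$ and $j_l\in\mathbb Z^d$.*

Put $\Delta(X)=\sup_j|E(X\varepsilon_j)|$. All local limits are zero if and only if $\Delta(X_n)\to0$. We count the zero variable as Gaussian. The field will satisfy one of the following two assumptions.

**A1)** There are $\delta,\lambda,b,C>0$ such that $E|\varepsilon_0|^{2+\delta}<\infty$ and $\alpha_{k,\infty}(n)\le Ck^be^{-\lambda n}$ for all $k,n\geq1$.

**A2)** $E\varepsilon_0^2<\infty$ and $\alpha_{\infty,\infty}(m)=0$ for some $m\geq1$.

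**Main theorem.** *Assume A1) or A2).*

*(i) The family $\{X^2\,;\,X\in H,\ \|X\|_2\le1\}$ is uniformly integrable.*

*(ii) Let $X_n\in H$ with $\|X_n\|_2=1$. Then $X_n$ converges in law to $\mathcal N(0,1)$ if and only if every local limit of $(X_n)$ is Gaussian.*

*In particular, the convergence holds if $\Delta(X_n)\to0$. In that case it is stable, with a limit independent of $\mathcal F$.*

**Corollary 1.** *Assume A1) or A2). If $\|a_n\|_\infty/\|S(a_n)\|_2\to0$, then $S(a_n)/\|S(a_n)\|_2$ converges in law to $\mathcal N(0,1)$. In particular, the standardized sums over any sequence of finite subsets of $\mathbb Z^d$ are asymptotically normal as soon as the variances of the sums tend to infinity, however slowly.*

Under either assumption $f$ is real analytic, nonnegative and not identically zero. The first nonzero term of its Taylor expansion at the origin is therefore a homogeneous polynomial $P\ge0$ of even degree $2p$. The case $\eta>0$ is the case $p=0$. Put
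$$v_n^2(x)=\operatorname{Var}g_n(x),\qquad Z_n(x)=\frac{g_n(x)-Eg_n(x)}{v_n(x)}.$$

**Corollary 2.** *Assume A1) or A2), and let $x_1,\dots,x_k$ be distinct points of $(0,1)^d$. The vector $(Z_n(x_1),\dots,Z_n(x_k))$ converges in law to $\mathcal N(0,\mathbb I_k)$ in each of the following cases.*

*(a) $p<d/2$, or $K$ belongs to the Hölder class $C^\gamma(\mathbb R^d)$ for some $\gamma>p-d/2$.*

*(b) $d\ge2$ and $K(u)$ is proportional to $(1-u_1^2-\dots-u_d^2)_+$ (Epanechnikov's kernel).*

*(c) $K$ is continuous and positive on $[-1,1]^d$, and no $\xi\in H$ satisfies*
$$\varepsilon_0=\sum_{e\in\{0,1\}^d}(-1)^{e_1+\dots+e_d}\,\xi\circ T^e.\tag{1}$$

*Moreover, if $p=0$ or $K\in C^p(\mathbb R^d)$, then for $x\in(0,1)^d$,*
$$(nh_n)^{d+2p}\,v_n^2(x)\longrightarrow(2\pi)^{-d}\int_{\mathbb R^d}P(u)|\hat K(u)|^2\,du\in(0,\infty),\tag{2}$$
*where $\hat K(u)=\int K(y)e^{\mathrm iu\cdot y}dy$.*

**Remark.** Every $C^\infty$ kernel thus gives a normal limit, whatever the value of $p$. So does Epanechnikov's kernel when $d\ge2$. The kernels in the theorem of [7] are continuous and positive on the cube, as in (c). For $d=p=2$, the threshold $\gamma>1$ is the one found in [18] for random complex zeros.

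The usual truncation $\varepsilon_j\mathbf 1_{|\varepsilon_j|\le t}$ cannot be used to prove these results. In general it has positive long-run variance, so the error it creates is much larger than the sum under study. The next proposition replaces it. Call a centred field $\zeta_j=\zeta_0\circ T^j$ *$r$-regular* if $\zeta_0\in L^{4r}$ and $\|\zeta_0-E(\zeta_0|\mathcal F_{B(0,n)})\|_{4r}$ is rapidly decreasing in $n$.

**Proposition 1.** *Assume A1) or A2). For every integer $r\ge1$ and every $\tau\in(0,1)$ there is an $r$-regular field $\zeta$ such that*
$$\|S(a)-S^\zeta(a)\|_2\le\tau\,\|S(a)\|_2\qquad\text{for all }a\in\ell^1.\tag{3}$$

Our last statement shows that the restrictions above are needed.

**Proposition 2.** *Fix the bandwidths and let $x=(1/2,\dots,1/2)$.*

*(i) For every $\kappa>0$ and every $C^\infty$ kernel, there is a bounded stationary field with $\alpha_{k,\infty}(n)\le Ckn^{-\kappa}$ such that $Z_n(x)\to0$ in probability along a subsequence.*

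*(ii) Assume A1) or A2). If $\varepsilon_0$ is not Gaussian and $0<\gamma<p-d/2$, then $Z_n(x)$ fails to be asymptotically normal for some probability kernel in $C^\gamma$.*

*(iii) Assume A1) or A2). If (1) holds with a non-Gaussian $\xi\in H$, then $Z_n(x)$ fails to be asymptotically normal for the uniform kernel.*

By (i), neither the projective condition of [7] nor any fixed polynomial mixing rate is sufficient. We do not settle the rates lying between polynomial and exponential.

## 3 Proofs

### 3.1 Proof of the main theorem

Under A1) we may suppose $\delta\le2$, and we put $s=2+\delta/2$. Under A2) we put $s=2$ and $b=1$. There is $\beta>0$ such that
$$|\operatorname{Cov}(U_1,U_2)|\le C(\sharp\Gamma_1)^b\,e^{-2\beta\operatorname{dist}(\Gamma_1,\Gamma_2)}\|U_1\|_s\|U_2\|_s\tag{4}$$
whenever $U_l$ is $\mathcal F_{\Gamma_l}$-measurable for $l=1,2$. Under A1) this is Davydov's inequality (see [6]). Under A2) it follows from independence and the Cauchy–Schwarz inequality. In particular $c$ decays exponentially, so $f$ is analytic.

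*3.1.1 Division by the spectral density*

Let $\mathcal J$ be the space of functions $u\in C^\infty(\mathbb T^d)$ such that $|u|\le C_u\sqrt f$ for some constant $C_u$.

**Lemma 1.** *There are an even integer $r_0\ge4$ and an integer $N_0$ with the following properties.*

*(i) $\int f^{-1/(q-2)}<\infty$ for all $q\ge r_0$.*

*(ii) $\mathcal J$ is the common kernel in $C^\infty(\mathbb T^d)$ of countably many linear forms, each continuous for the $C^{N_0}$ norm.*

*(iii) If $F\in C^\infty((\mathbb T^d)^q)$ belongs to $\mathcal J$ as a function of each variable separately, then*
$$|F(\theta_1,\dots,\theta_q)|\le C_q\|F\|_{C^{qN_0}}\prod_{l=1}^q f(\theta_l)^{1/2}.$$

*Proof.* As in Atiyah [1], we use Hironaka's resolution of singularities, in the following form (see [2, Theorem 5.9]). There is an analytic surjection from a compact $d$-dimensional analytic manifold onto $\mathbb T^d$ such that the pull-back of $f$ is, in suitable local coordinates, a monomial times a nonvanishing function.

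By compactness there are finitely many smooth maps $\varphi:[-1,1]^d\to\mathbb T^d$ whose images cover $\mathbb T^d$ and for which
$$C^{-1}y^{2\mu}\le f(\varphi(y))\le Cy^{2\mu},$$
with a multi-index $\mu=\mu(\varphi)$. The exponents are even because $f\ge0$. The area formula gives $\int f^{-t}\le C\sum_\varphi\int|y^\mu|^{-2t}dy$. This is finite for small $t>0$, which proves (i).

Let $G$ be a smooth function on a cube $[-1,1]^D$. If $|G(y)|\le C|y^\mu|$, then
$$\partial_{y_i}^lG=0\quad\text{on }\{y_i=0\}\qquad\text{for all }i\text{ and all }l<\mu_i.\tag{5}$$
Conversely, (5) implies $|G(y)|\le\|\partial^\mu G\|_\infty|y^\mu|$, by Taylor's formula applied in each coordinate in turn.

Let $N_0$ be the largest of the degrees $\mu_1+\dots+\mu_d$. Writing (5) for $G=u\circ\varphi$ at rational points gives (ii). For (iii), apply the converse to $G(y^1,\dots,y^q)=F(\varphi_1(y^1),\dots,\varphi_q(y^q))$. $\square$

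*3.1.2 Sum rules*

In statistical mechanics, constraints on correlations that come from suppressed fluctuations are called sum rules (see Martin [17], and also [14]). We need them at every zero of $f$, and also in an almost sure form.

**Lemma 2.** *Let $\zeta_j=\zeta_0\circ T^j$ be a centred field with $\|S^\zeta(a)\|_2\le2\|S(a)\|_2$ for all $a$. Let $Y\in L^2$ satisfy $\sum_j|\operatorname{Cov}(Y,Y\circ T^j)|<\infty$. If $v(j)=E(\zeta_jY)$ is rapidly decreasing, then $\hat v\in\mathcal J$.*

*Proof.* With the Hermitian covariance,
$$\hat v(\theta)=\lim_{n\to\infty}n^{-d}\operatorname{Cov}\Big(\sum_{j\in\Lambda_n}e^{\mathrm i\theta\cdot j}\zeta_j,\ \sum_{j\in\Lambda_n}e^{\mathrm i\theta\cdot j}\,Y\circ T^j\Big).$$
The two sums have variances at most $n^d(4f(\theta)+o(1))$ and $Cn^d$ respectively. Apply the Cauchy–Schwarz inequality. $\square$

For a box $B$, define the random sequence $M^B(j)=E(\varepsilon_j|\mathcal F_B)$, $j\in\mathbb Z^d$. It coincides with $\varepsilon$ on $B$. Taking $U_1=\operatorname{sign}M^B(j)$ and $U_2=\varepsilon_j$ in (4), we get
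$$E|M^B(j)|\le C(\sharp B)^be^{-2\beta\operatorname{dist}(j,B)}.\tag{6}$$

**Lemma 3.** *Almost surely, $\widehat{M^B}\in\mathcal J$ for every box $B$.*

*Proof.* By (6), every $C^N$ norm of $\widehat{M^B}$ is integrable. Let $A\in\mathcal F_B$. Lemma 2 with $\zeta=\varepsilon$ and $Y=\mathbf 1_A$ shows that $E(\mathbf 1_A\widehat{M^B})\in\mathcal J$. If $\Phi$ is one of the linear forms of Lemma 1(ii), then $E(\mathbf 1_A\Phi(\widehat{M^B}))=0$ for all $A\in\mathcal F_B$. Since $\Phi(\widehat{M^B})$ is $\mathcal F_B$-measurable, it vanishes almost surely. There are only countably many forms and boxes. $\square$

*3.1.3 Truncation: proof of Proposition 1*

We remove a large value by subtracting the whole sequence $M^B$, for a well-chosen box $B$ around it. By Lemma 3, this respects the zeros of $f$.

**Construction.** For $B=B(z,\varrho)$, write $3B=B(z,3\varrho)$ and
$$W(B)=\sum_{j\in3B\setminus B}|\varepsilon_j|+\sum_{j\notin B}e^{\beta\operatorname{dist}(j,3B)}|M^B(j)|.$$
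This variable is $\mathcal F_{3B}$-measurable. Put $Q=8r$ and $k=2Q(Q+1)$. An integer $\ell_0\geq1$ will be chosen at the end.

A site $z$ has *level* $\ell$ if $2^\ell\le|\varepsilon_z|<2^{\ell+1}$. This has probability $\pi_\ell\le C4^{-\ell}$. Set $\rho_\ell=\ell^2$ under A1) and $\rho_\ell=m$ under A2). A box $B=B(z,\varrho)$ is *admissible, of level* $\ell=\ell(B)$, if
$$z\text{ has level }\ell\ge\ell_0,\qquad\varrho\in\{4\rho_\ell,4^2\rho_\ell,\dots,4^k\rho_\ell\},\qquad W(B)\le2^{\ell/Q}.$$
Since $\sum_\ell\rho_\ell^d\pi_\ell<\infty$, almost surely each site belongs to finitely many admissible boxes.

Give priority to boxes of larger radius, and break ties by the lexicographic order of the centres. An admissible box is *selected* if it meets no admissible box of higher priority. Selected boxes are disjoint.

If a selected box $B$ is centred at $z$, put $V_z(j)=M^B(z+j)$. Otherwise put $V_z=0$. Then $V_z=V_0\circ T^z$, and $\hat V_z\in\mathcal J$ by Lemma 3. Define
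$$D_j=\sum_zV_z(j-z),\qquad\zeta_j=\varepsilon_j-D_j+ED_0.$$

**Large values are almost always covered.** Let $B=B(0,\varrho)$ and $A\in\mathcal F_{B(0,3\varrho/4)}$. We claim that
$$E(\mathbf 1_AW(B))\le C\varrho^d\,\mathbb P(A)+Ce^{-\beta\varrho/4}.\tag{7}$$
For $j\in3B\setminus B$, the conditional Jensen inequality and (4) give
$$E(\mathbf 1_A|M^B(j)|)\le E(\mathbf 1_A|\varepsilon_j|)\le C\,\mathbb P(A)+C\varrho^{db}e^{-\beta\varrho/2}.$$
For $j\notin3B$, use (6) and the identity $\operatorname{dist}(j,B)=2\varrho+\operatorname{dist}(j,3B)$. Summing over $j$ proves (7). Under A2), with $\varrho\ge4m$, independence shows that the last term of (7) can be omitted.

Fix $\ell\ge\ell_0$. Let $A_l$ be the event that $0$ has level $\ell$ and none of the boxes $B(0,4^i\rho_\ell)$, $1\le i\le l$, is admissible. Then (7) applies with $A=A_{l-1}$ and $\varrho=4^l\rho_\ell$. By Markov's inequality,
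$$\mathbb P(A_l)\le C2^{-\ell/(2Q)}\,\mathbb P(A_{l-1})+Ce^{-\beta\ell^2},\qquad1\le l\le k.$$
Hence $\mathbb P(A_k)\le C2^{-(Q+1)\ell}$. Let $\Omega_0$ be the event that $0$ lies in no admissible box. Summing over the levels, we obtain $\varepsilon_0\mathbf 1_{\Omega_0}\in L^Q$.

**Moments of $\zeta$.** Suppose that $0$ lies in an admissible box but in no selected box. Let $B$ be the admissible box of highest priority containing $0$. It meets an admissible box $B'$ of higher priority. Then $0\notin B'$, and the radius of $B'$ is at least that of $B$. Thus $0\in3B'\setminus B'$, and $|\varepsilon_0|\le W(B')\le2^{\ell(B')/Q}$.

If $0$ lies in a selected box $B$, then $\varepsilon_0$ is cancelled by the term $M^B(0)$ of $D_0$. Any admissible box $B$ not containing $0$ satisfies $|M^B(0)|\le2^{\ell(B)/Q}e^{-\beta\operatorname{dist}(0,3B)}$. In all cases,
$$|\varepsilon_0-D_0|\le|\varepsilon_0|\mathbf 1_{\Omega_0}+2\sum_{B\text{ admissible}}2^{\ell(B)/Q}e^{-\beta\operatorname{dist}(0,3B)}.$$
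By Minkowski's inequality, the last sum has $L^Q$ norm at most $C\sum_\ell\rho_\ell^d\,2^{\ell/Q}\pi_\ell^{1/Q}<\infty$. Therefore $\zeta_0\in L^{8r}$.

**Locality.** For an integer $N>\max(d,N_0)$, put $[v]_N=\sum_j(1+|j|)^N|v(j)|$. The constants in the estimates for $V$ below do not depend on $\ell_0$. An admissible box centred at $0$ satisfies $W(B)\le|\varepsilon_0|$, so
$$[V_0]_N\le U:=C\sum_{\ell\ge\ell_0}\rho_\ell^N\,\mathbf 1_{\{0\text{ has level }\ell\}}\sum_{|j|\le4^k\rho_\ell}|\varepsilon_j|.$$
Under A1), fix $s'\in(s,2+\delta)$. Hölder's inequality gives
$$\|U\|_{s'}\le C\sum_{\ell\ge\ell_0}\ell^{2(N+d)}\pi_\ell^{1/s'-1/(2+\delta)}.$$
Under A2), $U\le C\mathbf 1_{\{|\varepsilon_0|\ge2^{\ell_0}\}}\sum_{|j|\le4^km}|\varepsilon_j|$. In both cases $\|U\|_s\to0$ as $\ell_0\to\infty$.

For each $\nu\ge1$ there is an $\mathcal F_{B(0,C\nu^2)}$-measurable sequence $V_0^\nu$, with Fourier transform in $\mathcal J$, such that
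$$[V_0^\nu]_N\le U,\qquad\big\|[V_0-V_0^\nu]_N\big\|_s\le Ce^{-c_1\nu},\tag{8}$$
where $c_1>0$. Under A2) the radii are bounded, and we take $V_0^\nu=V_0$. Under A1), we repeat the construction using only the boxes of level at most $\nu$. The resulting $V_0^\nu$ depends only on the sites of $B(0,5\cdot4^k\nu^2)$. It equals $V_0$ unless an admissible box of level greater than $\nu$ meets $B(0,4^k\nu^2)$. That event has probability at most $C\sum_{\ell>\nu}\ell^{2d}\pi_\ell\le C2^{-\nu}$. Hölder's inequality and the bound on $\|U\|_{s'}$ now give (8).

Take $\nu$ equal to a sufficiently small multiple of $\sqrt n$. The variable $\sum_{|z|\le n/2}V_0^\nu(-z)\circ T^z$ is then $\mathcal F_{B(0,n)}$-measurable, and its $L^1$ distance to $D_0$ is $O(n^{-N})$. The field $\zeta$ does not depend on $N$. Hence $\zeta_0-E(\zeta_0|\mathcal F_{B(0,n)})$ is rapidly decreasing in $L^1$. It is bounded in $L^{8r}$, so interpolation shows that $\zeta$ is $r$-regular.

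**The error.** Let $\Phi$ and $\Phi'$ be linear forms on $\{v\,;\,\hat v\in\mathcal J\}$, both bounded in modulus by $[\cdot]_N$. Use (4) and (8), with $\nu$ a small multiple of $\sqrt{|z|}$. This gives, for some $c_2>0$,
$$|\operatorname{Cov}(\Phi V_z,\Phi'V_0)|\le\min\big(\|U\|_2^2,\ Ce^{-c_2\sqrt{|z|}}\big).\tag{9}$$
Apply (9) first to the forms $v\mapsto(1+|j|)^Nv(j)$. Since $N>d$, the numbers $\operatorname{Cov}(V_z(j),V_0(j'))$ are absolutely summable over $z,j,j'$. Consequently $(D_j)$ has the spectral density
$$f_D(\theta)=\sum_ze^{\mathrm i\theta\cdot z}\operatorname{Cov}\big(\hat V_z(\theta),\hat V_0(\theta)\big).$$
By Lemma 1(iii), $|\hat v(\theta)|\le C[v]_N\sqrt{f(\theta)}$ whenever $\hat v\in\mathcal J$. A second application of (9) therefore yields
$$f_D(\theta)\le Cf(\theta)\sum_z\min\big(\|U\|_2^2,\ Ce^{-c_2\sqrt{|z|}}\big).$$
The sum tends to zero as $\ell_0\to\infty$. For large $\ell_0$ we get $f_D\le\tau^2f$, which implies (3). $\square$

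*3.1.4 Cumulants of the truncated field*

We write $\operatorname{cum}$ for joint cumulants and $\operatorname{cum}_q$ for the cumulant of order $q$ of a single variable.

**Lemma 4.** *Let $\zeta$ be given by Proposition 1, and let $r_0\le q\le r$. Then $\operatorname{cum}_q(S^\zeta(a))$ is bounded on $\{a\in\ell^1\,;\,\|S(a)\|_2\le1\}$. It tends to zero along every sequence $(a_n)$ in this set such that $\Delta(S(a_n))\to0$.*

*Proof.* Consider two products, each of at most $r$ variables $\zeta_j$, whose sets of indices are at distance $n$. Replace each factor $\zeta_j$ by $E(\zeta_j|\mathcal F_{B(j,n/3)})$. This changes the products by a rapidly decreasing amount in $L^4$. Since $s\le4$, inequality (4) shows that the covariance of the original products is rapidly decreasing in $n$.

Any $q$ sites of diameter $n$ split into two groups at distance at least $n/q$. A joint cumulant is a polynomial in the mixed moments, and it vanishes when these factorize over the two groups. So the cumulants of order $q$ of $\zeta$ are rapidly decreasing in the diameter, and the function
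$$F(\theta_1,\dots,\theta_{q-1})=\sum_{j_1,\dots,j_{q-1}}\operatorname{cum}(\zeta_{j_1},\dots,\zeta_{j_{q-1}},\zeta_0)\,e^{-\mathrm i\sum_l\theta_l\cdot j_l}$$
is $C^\infty$.

Fix $j_2,\dots,j_{q-1}$. The cumulant above equals $E(\zeta_{j_1}Y)$, where $Y$ is a polynomial of degree at most $q-1$ in the other variables and does not depend on $j_1$. By Lemma 2 and the evenness of $f$, the sum over $j_1$ belongs to $\mathcal J$. By Lemma 1(ii), so does $F$ as a function of $\theta_1$. The same holds for the other variables, and Lemma 1(iii) gives $|F|\le C\prod_{l<q}f(\theta_l)^{1/2}$.

Put $\theta_q=-\theta_1-\dots-\theta_{q-1}$. By stationarity, $F$ is symmetric in $\theta_1,\dots,\theta_q$. We may thus omit any one of the $q$ variables in the last bound. The geometric mean of these $q$ bounds is
$$|F|\le C\prod_{l=1}^qf(\theta_l)^{\frac12-\frac1{2q}}.$$
For $a^1,\dots,a^q\in\ell^1$, the joint cumulant of the $S^\zeta(a^l)$ equals $\int F\prod_{l=1}^q\hat a^l(\theta_l)\,d\theta_1\cdots d\theta_{q-1}$. Young's convolution inequality, followed by Hölder's inequality, gives
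$$\begin{aligned}|\operatorname{cum}(S^\zeta(a^1),\dots,S^\zeta(a^q))|&\le C\prod_{l=1}^q\big\|\hat a^lf^{\frac12-\frac1{2q}}\big\|_{\frac q{q-1}}\\&\le C\prod_{l=1}^q\|S(a^l)\|_2\Big(\int_{\{\hat a^l\ne0\}}f^{-\frac1{q-2}}\Big)^{\frac{q-2}{2q}}.\end{aligned}\tag{10}$$
The first assertion now follows from Lemma 1(i).

For the second, fix $t>0$ and a smooth function $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,t/2]$ and to $1$ on $[t,\infty)$. Define $b_n\in\ell^1$ by $\hat b_n=\chi(f)\hat a_n$. Then $\|b_n\|_2^2\le2/t$. Also $b_n=w*c*a_n$, where $\hat w=\chi(f)/f$ is smooth. Hence $\|b_n\|_\infty\le\|w\|_1\Delta(S(a_n))\to0$. As the cumulants of $\zeta$ are summable,
$$|\operatorname{cum}_q(S^\zeta(b_n))|\le C\sum_j|b_n(j)|^q\longrightarrow0.$$
Both $S(b_n)$ and $S(a_n-b_n)$ have norm at most one, and $\hat a_n-\hat b_n$ vanishes outside $\{f\le t\}$. By multilinearity and (10),
$$\limsup_n|\operatorname{cum}_q(S^\zeta(a_n))|\le C\Big(\int_{\{f\le t\}}f^{-\frac1{q-2}}\Big)^{\frac{q-2}{2q}},$$
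with $C$ independent of $t$. Since $f>0$ almost everywhere, the right-hand side tends to zero with $t$. $\square$

*3.1.5 Uniform integrability and the Gaussian limit*

Let $q\ge4$ be even, and let $Y\in L^q$ be centred with $\|Y\|_2\le2$. The difference $EY^q-\operatorname{cum}_q(Y)$ is a linear combination of products of at least two moments, whose orders are at least $2$ and add up to $q$. Hölder's inequality gives $E|Y|^l\le4(EY^q)^{(l-2)/(q-2)}$ for $2\le l\le q$. Thus
$$EY^q\le|\operatorname{cum}_q(Y)|+C_q(1+EY^q)^{(q-4)/(q-2)},$$
and therefore
$$EY^q\le C_q'\,(1+|\operatorname{cum}_q(Y)|).\tag{11}$$
The constant depends only on $q$.

Take $r=q=r_0$. By (3), Lemma 4 and (11), for every $\tau>0$ the unit ball of $H$ lies within $L^2$ distance $\tau$ of a bounded subset of $L^{r_0}$. This proves part (i) of the main theorem.

For a fixed real $t$, put $\Psi(X)=|Ee^{\mathrm itX}-e^{-t^2\|X\|_2^2/2}|$. We show that
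$$(X_n)\text{ bounded in }H\ \text{ and }\ \Delta(X_n)\to0\quad\Longrightarrow\quad\Psi(X_n)\to0.\tag{12}$$
By part (i), it is enough to show that every limit in law of a subsequence is Gaussian. By density and scaling, we may suppose that $X_n=S(a_n)$, that $\|X_n\|_2\le1$, and that $X_n$ converges in law to some $X$.

For each $r\ge r_0$, let $\zeta^r$ be given by Proposition 1 with $\tau=1/r$. By Lemma 4 we can choose $n_r\uparrow\infty$ such that $X'_r=S^{\zeta^r}(a_{n_r})$ satisfies
$$|\operatorname{cum}_q(X'_r)|\le1/r\qquad\text{for }r_0\le q\le r.$$
By (3), $X'_r$ converges in law to $X$. By (11), $\sup_{r\ge q}E(X'_r)^q<\infty$ for every even $q\ge r_0$. So $X$ has moments of all orders, and $\operatorname{cum}_q(X)=0$ for all $q\ge r_0$.

We conclude as in Janson [11], using the theorem of Marcinkiewicz [16]: a law with finite moments of all orders and only finitely many nonzero cumulants is Gaussian. This proves (12).

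*3.1.6 Local limits*

**Lemma 5.** *If $R_n\to0$ weakly in $H$, then $\operatorname{Cov}(e^{\mathrm itR_n},G)\to0$ for every real $t$ and every bounded random variable $G$.*

*Proof.* By approximation in $L^1$, we may suppose that $G$ is $\mathcal F_{B(0,l)}$-measurable. For $l'>l$, the closed span of $\{\varepsilon_j\,;\,|j|>l'\}$ has finite codimension in $H$. The $L^2$ distance from $R_n$ to this span therefore tends to zero. Hence
$$\limsup_n|\operatorname{Cov}(e^{\mathrm itR_n},G)|\le C\alpha_{(2l+1)^d,\infty}(l'-l).$$
Let $l'\to\infty$. $\square$

Since $\Delta(X_n)\to0$ implies weak convergence to zero, (12) and Lemma 5 give the final assertion of the main theorem. It remains to prove the equivalence in (ii).

Suppose that $X_n$ converges in law to $\mathcal N(0,1)$, and let $Y$ be a local limit. After translation and extraction, $R_n=X_n-Y$ tends weakly to zero and converges in law. By Lemma 5, $\mathcal N(0,1)$ is the convolution of the law of $Y$ with the limit law of $R_n$. By Cramér's decomposition theorem, $Y$ is Gaussian.

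For the converse we remove local limits one at a time, as in the profile decompositions of Gérard [10]. Fix $t$ and $\psi>0$. Call a sequence $(X_n)$ in $H$ *bad* if its local limits are Gaussian, $\lim\|X_n\|_2^2$ exists and is at most one, and $\liminf\Psi(X_n)\ge\psi$. We must show that no sequence is bad.

By (12) there is $\tau>0$ such that $\|X\|_2\le2$ and $\Psi(X)\ge\psi/2$ imply $\Delta(X)>\tau$. Given a bad sequence, translate and extract so that $|E(X_n\varepsilon_0)|\ge\tau$ and $X_n\to Y$ weakly. Then $Y$ is Gaussian and $\|Y\|_2^2\ge\tau^2/c(0)$. Put $R_n=X_n-Y$. Weak convergence and Lemma 5 give
$$\|R_n\|_2^2=\|X_n\|_2^2-\|Y\|_2^2+o(1),\qquad\Psi(X_n)=e^{-t^2\|Y\|_2^2/2}\,\Psi(R_n)+o(1).$$
A local limit of $(R_n)$ is zero if the translations have a bounded subsequence. Otherwise it is a local limit of $(X_n)$, because $Y\circ T^j\to0$ weakly as $|j|\to\infty$.

So $(R_n)$ is bad, and its limiting variance is smaller than that of $(X_n)$ by at least $\tau^2/c(0)$. This step cannot be repeated indefinitely, which completes the proof of the main theorem. $\square$

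### 3.2 Proof of the corollaries

Corollary 1 follows from the inequality $\Delta(S(a))\le\|c\|_1\|a\|_\infty$.

For Corollary 2, fix $x\in(0,1)^d$ and put
$$L=nh_n,\qquad a_n(j)=K\big((nx-j)/L\big),\qquad S_n=S(a_n),\qquad\sigma_n=\|S_n\|_2.$$
For large $n$ the support of $a_n$ lies in $\Lambda_n$. Then $Z_n(x)=S_n/\sigma_n$ and $v_n(x)\sim L^{-d}\sigma_n$.

*The variance.* Let $\phi_n(u)=|L^{-d}\hat a_n(u/L)|^2$. By convergence of Riemann sums, $\phi_n\to|\hat K|^2$ pointwise. Moreover
$$L^{2p-d}\sigma_n^2=(2\pi)^{-d}\int_{|u|\le\pi L}L^{2p}f(u/L)\,\phi_n(u)\,du.$$
Since $\hat K(0)=1$ and $P>0$ almost everywhere, Fatou's lemma gives
$$\liminf_n L^{2p-d}\sigma_n^2>0.\tag{13}$$

The integrand is at most $C\sum_{i=1}^d|L(e^{\mathrm iu_i/L}-1)|^{2p}\phi_n(u)$. Suppose that $p=0$ or $K\in C^p$. Apply Parseval's identity to the $p$-th differences of $a_n$. It shows that the integral of this majorant over $\{|u|\le\pi L\}$ tends to $C(2\pi)^d\sum_i\int|\partial_i^pK|^2$, which is the integral of its pointwise limit. The generalized dominated convergence theorem gives (2).

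For $x\ne y$, the covariance of the corresponding sums is exponentially small in $n$. By (13), $E(Z_n(x)Z_n(y))\to0$. In view of (12) and the Cramér–Wold device, it remains to check that $\Delta(S_n)=o(\sigma_n)$ in each case.

*Case (a).* If $p<d/2$, then $\sigma_n\to\infty$ by (13), while $\Delta(S_n)$ is bounded.

Otherwise $p\geq1$, and we may suppose $\gamma\le2p$. We have $E(S_n\varepsilon_j)=\sum_zc(z)a_n(j+z)$. Since $f$ vanishes to order $2p$ at the origin, $c$ annihilates the polynomials of degree less than $2p$. Subtracting from $K$ its Taylor polynomial of degree less than $\gamma$, we obtain
$$\Delta(S_n)\le CL^{-\gamma}\sum_z|z|^\gamma|c(z)|.\tag{14}$$
By (13), this is $o(\sigma_n)$.

*Case (b).* We may suppose $p\ge1$, and we drop the normalizing constant of $K$. Inequality (14) holds with $\gamma=1$, so it suffices to prove that $L\sigma_n\to\infty$. Suppose that $L\sigma_n$ is bounded along a subsequence.

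Choose a Euclidean unit vector $\omega$ with rationally independent coordinates. Choose $j_n\in\mathbb Z^d$ such that $t_n=j_n-nx+L\omega$ is bounded, and extract so that $t_n\to t$. Then
$$La_n(j_n+j)=\big(2\omega\cdot(t_n+j)-L^{-1}\|t_n+j\|_2^2\big)_+.$$
By dominated convergence, $L\,E(S_n\varepsilon_{j_n+j})\to G(\omega\cdot(t+j))$, where
$$G(y)=2\sum_zc(z)(y+\omega\cdot z)_+.$$
Now $\sum_j(E(S_n\varepsilon_j))^2=\int f^2|\hat a_n|^2\le\|f\|_\infty\sigma_n^2$. Fatou's lemma gives $\sum_jG(\omega\cdot(t+j))^2<\infty$.

Since $d\ge2$, every open interval contains infinitely many of the points $\omega\cdot(t+j)$. The continuous function $G$ must therefore vanish identically. But its right and left derivatives at $0$ differ by $2c(0)>0$, a contradiction.

*Case (c).* It suffices to prove that $\sigma_n\to\infty$. Let $j_n$ have coordinates $\lceil nx_i-L\rceil$. Then $a_n(j_n+j)$ tends to $K(1,\dots,1)$ if $j\ge0$ coordinatewise, and to zero otherwise.

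If $\sigma_n$ is bounded along a subsequence, then $S_n\circ T^{-j_n}/K(1,\dots,1)$ has a weak limit point $\xi\in H$. It satisfies
$$E\big((\xi\circ T^e)\,\varepsilon_z\big)=\sum_{j\ge e}c(j-z).$$
By inclusion and exclusion, the two sides of (1) have the same covariance with every $\varepsilon_z$. Both belong to $H$, so they are equal, contrary to the hypothesis. $\square$

### 3.3 Proof of Proposition 2

We keep the notation of Section 3.2. In (i) and (ii), $(n_l)$ is a sequence of even integers, chosen inductively so that $L_l=n_lh_{n_l}\geq1$ grows sufficiently fast, and at least geometrically.

(i) Fix an integer $q$ with $2q>d+\kappa$. Let $m_l=\lceil3L_l\rceil$ and $\mathbf e=(1,0,\dots,0)$. Take independent symmetric variables $\xi^l_j$ with values in $\{0,\pm2^{-l}\}$, nonzero with probability $m_l^{-d-\kappa}$. Define the bounded field
$$\varepsilon_j=\sum_{l\ge1}\varepsilon^l_j,\qquad\varepsilon^l_j=\sum_{i=0}^q(-1)^i\binom qi\xi^l_{j+im_l\mathbf e}.$$
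Let $\sharp\Gamma_1\le k$ and $\operatorname{dist}(\Gamma_1,\Gamma_2)\ge n$. The restriction to $\Gamma_1$ of $\sum_{l\,:\,qm_l<n}\varepsilon^l$ is independent of $\mathcal F_{\Gamma_2}$. It coincides with the restriction of $\varepsilon$ outside an event of probability at most $Ckn^{-\kappa}$. This gives the mixing rate.

Take $n=n_l$. The variables $\varepsilon^l_j$ in the support of $a_n$ are independent, so $\sigma_n^2\ge C^{-1}4^{-l}L_l^{-\kappa}$. By summation by parts, the components $\varepsilon^1,\dots,\varepsilon^{l-1}$ contribute a variance at most $C_lL_l^{d-2q}$, where $C_l$ depends only on the previous choices. We choose $L_l$ so large that this is at most $\sigma_n^2/l$. All the remaining components vanish on the support of $a_n$ with probability at least $1-CL_l^{-\kappa}$. Hence $Z_{n_l}(x)\to0$ in probability.

(ii) Choose $\gamma'\in(\gamma,p-d/2)$ and an even nonnegative $\phi\in C^\infty$, supported in $(-1,1)^d$, with $\phi(0)=1$. The function
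$$K(u)=\sum_iL_i^{-\gamma'}\phi(L_iu)$$
belongs to $C^\gamma$, and normalizing it does not change $Z_n$. At $n=n_l$, the terms with $i\ge l$ contribute exactly $\varepsilon_{nx}\sum_{i\ge l}L_i^{-\gamma'}$ to $S_n$. By (2), the other terms contribute at most $C_lL_l^{d/2-p}$ in $L^2$. We make this smaller than $L_l^{-\gamma'}/l$. Then $Z_{n_l}(x)$ converges in law to $\varepsilon_0/\|\varepsilon_0\|_2$. As in the example of [18], a singularity of $K$ at one point carries the whole variance.

(iii) By (1), the sum of the field over a rectangle telescopes to a signed sum of $2^d$ translates of $\xi$. Their mutual distances tend to infinity with the sides of the rectangle. So $2^{-d/2}\xi/\|\xi\|_2$ is a local limit of $(Z_n(x))$, and the main theorem applies. $\square$

## 4 Application

We now construct a pixelwise test from a single noisy image. The statistic involves neither $\eta$ nor $p$, and it is the same whether or not $\eta$ vanishes.

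Fix $x\in(0,1)^d$ and integers $M_n\to\infty$ with $M_nh_n\to0$. With $\mathbf e=(1,0,\dots,0)$, put
$$y_l=x+\frac{l\lceil3nh_n\rceil}{n}\,\mathbf e,\qquad\hat v_n^2=\frac1{2M_n}\sum_{l=1}^{M_n}\big(g_n(y_{2l})-g_n(y_{2l-1})\big)^2.$$

**Proposition 3.** *Assume A1) or A2), and one of the conditions (a), (b), (c) of Corollary 2. If $g$ is Lipschitz and $h_n(nh_n)^{p+d/2}\to0$, then*
$$\frac{g_n(x)-g(x)}{\hat v_n}\ \xrightarrow{\ \mathcal L\ }\ \mathcal N(0,1).$$

*Proof.* The points $ny_l$ differ from $nx$ by lattice vectors. For large $n$, the variables $Z_n(y_l)$, $l\le2M_n$, are therefore translates of $Z_n(x)$, and $v_n(y_l)=v_n(x)$. The bias of $g_n(x)$ and the differences $Eg_n(y_{2l})-Eg_n(y_{2l-1})$ are uniformly $O(h_n)$. By (13), this is $o(v_n(x))$.

It remains to show that the average over $l\le M_n$ of
$$G_{n,l}=\tfrac12\big(Z_n(y_{2l})-Z_n(y_{2l-1})\big)^2$$
tends to $1$ in probability. Distinct smoothing windows are at distance at least $L=nh_n$, and each contains $O(L^d)$ sites. Hence $EG_{n,l}\to1$, by (13) and the exponential decay of $c$.

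For fixed $t$, inequality (4) shows that $\operatorname{Cov}(G_{n,l}\wedge t,\,G_{n,l'}\wedge t)\to0$ uniformly in $l\ne l'$. So the variance of the average of the $G_{n,l}\wedge t$ tends to zero. By part (i) of the main theorem, the $G_{n,l}$ are uniformly integrable, and we may let $t\to\infty$. Thus $\hat v_n/v_n(x)\to1$ in probability, and Corollary 2 completes the proof. $\square$

A $p$-value for the hypothesis $g(x)=g_0(x)$ is obtained by comparing $(g_n(x)-g_0(x))^2/\hat v_n^2$ with the $\chi^2$ law with one degree of freedom. Choosing the bandwidth requires only an upper bound on $p$. If $nh_n$ is a positive power of $\log n$ and $K$ is a $C^\infty$ kernel, or Epanechnikov's kernel with $d\ge2$, the test has the correct asymptotic level for every field satisfying A1) or A2).

## References

[1] M. F. Atiyah. Resolution of singularities and division of distributions. *Comm. Pure Appl. Math.* 23, 1970.

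[2] E. Bierstone and P. D. Milman. Resolution of singularities in Denjoy–Carleman classes. *Selecta Math.* 10, 2004. arXiv:math/0108204.

[3] B. Błaszczyszyn, D. Yogeshwaran and J. E. Yukich. Limit theory for geometric statistics of point processes having fast decay of correlations. *Ann. Probab.* 47, 2019.

[4] E. Bolthausen. On the central limit theorem for stationary mixing random fields. *Ann. Probab.* 10, 1982.

[5] J. Dedecker. A central limit theorem for stationary random fields. *Probab. Theory Related Fields* 110, 1998.

[6] P. Doukhan. *Mixing: Properties and Examples*. Lecture Notes in Statistics 85, Springer, 1994.

[7] M. El Machkouri and R. Stoica. Asymptotic normality of kernel estimates in a regression model for random fields. arXiv:0907.1519, 2009.

[8] M. El Machkouri, D. Volný and W. B. Wu. A central limit theorem for stationary random fields. *Stochastic Process. Appl.* 123, 2013.

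[9] D. Flimmel and L. Lotz. Decorated lattices: hyperuniformity and limit theorems. arXiv:2611.20213, 2026.

[10] P. Gérard. Description du défaut de compacité de l'injection de Sobolev. *ESAIM Control Optim. Calc. Var.* 3, 1998.

[11] S. Janson. Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. *Ann. Probab.* 16, 1988.

[12] S. Janson. On degenerate sums of $m$-dependent variables. *J. Appl. Probab.* 52, 2015.

[13] J. Klicnarová, D. Volný and Y. Wang. Limit theorems for weighted Bernoulli random fields under Hannan's condition. *Stochastic Process. Appl.* 126, 2016.

[14] M. Krishnapur and D. Yogeshwaran. Stationary random measures: covariance asymptotics, variance bounds and central limit theorems. arXiv:2411.08848, version of August 2026.

[15] S. N. Lahiri and P. M. Robinson. Central limit theorems for long range dependent spatial linear processes. *Bernoulli* 22, 2016.

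[16] J. Marcinkiewicz. Sur une propriété de la loi de Gauss. *Math. Z.* 44, 1939.

[17] Ph. A. Martin. Sum rules in charged fluids. *Rev. Modern Phys.* 60, 1988.

[18] F. Nazarov and M. Sodin. Fluctuations in random complex zeroes: asymptotic normality revisited. *Int. Math. Res. Not.*, 2011. arXiv:1003.4251.
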